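# THE CRITICAL MOMENT FOR CROSS-VALIDATED NEAREST NEIGHBOR ESTIMATES IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

> Consider nearest neighbor regression with kernel-type weights on a fixed design of distinct points in $[0,1]^p$. The errors are independent, centered and nondegenerate, with bounded $q$th absolute moments, and need not be identically distributed. For a regression function that is Hölder of order $\beta\le1$, we show that the cross-validated estimate is always consistent in average squared error if $q>q^*=\max\{(2p+8\beta)/(p+10\beta),\,(1+\sqrt{21})/5\}$. If $1<q<q^*$, its loss can tend to infinity along a subsequence, although the leave-one-out fit with the same number of neighbors remains consistent.

## 1. Introduction.

Let $x_1,x_2,\dots$ be distinct nonrandom points of $[0,1]^p$, and suppose that we observe

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

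The function $f$ is continuous. The errors are independent with mean zero, and their distributions may differ. Write $\mathbf y,\mathbf f,\varepsilon$ for the corresponding vectors; dependence on $n$ will be suppressed.

List the first $n$ points in order of distance from $x_i$ as $x_{i(1)}=x_i,x_{i(2)},\dots,x_{i(n)}$, resolving ties by any nonrandom rule. For $h\in H_n=\{1,\dots,n-1\}$ and probability weights $W_h(1)\ge\dots\ge W_h(h)$, define two matrices by

$$[\tilde M(h)\mathbf y]_i=\sum_{l=1}^hW_h(l)y_{i(l)},\qquad [M(h)\mathbf y]_i=\sum_{l=1}^hW_h(l)y_{i(l+1)}.$$

The first gives the nearest neighbor estimate and the second the *deleted* estimate. Their losses are

$$\tilde L(h)=n^{-1}\|\tilde M(h)\mathbf y-\mathbf f\|^2,\qquad L(h)=n^{-1}\|M(h)\mathbf y-\mathbf f\|^2.$$

Cross-validation chooses a minimizer $h^*$ of $\|\mathbf y-M(h)\mathbf y\|^2$ over $H_n$ and reports $\tilde M(h^*)\mathbf y$.

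Li (1984) proved that $\tilde L(h^*)\to0$ in probability under bounded fourth moments and regularity conditions on the design. He described the fourth moment as a convenience of the proof, and asked in his Remark 1 whether $\tilde M(h^*)\mathbf y$ is better than $M(h^*)\mathbf y$. Asymptotic optimality under higher moments was obtained by Li (1987) and, for heteroscedastic errors, by Andrews (1991). Oracle inequalities are given by Györfi, Kohler, Krzyżak and Walk (2002, Chapter 8) for bounded responses, and by Azadkia (2019) for the deleted estimate with sub-Gaussian errors. Heavier tails are treated for nonrandom $h$ by Ben-Hamou and Guyader (2023) and by Györfi, Pestov, Walk and Weiss (2026). All of these results require a finite variance. The effect of heavy tails on least squares over a fixed function class is studied by Han and Wellner (2019) and Kuchibhotla and Patra (2022).

We determine how far the fourth moment can be lowered, under conditions (A.1) and (A.2) below. These allow the usual kernel-type weights and nondegenerate errors with bounded $q$th absolute moments, $1<q\le2$. The deleted estimate is then always consistent. For the reported estimate, $q=2$ suffices for all continuous $f$, and no smaller $q$ does. If $f$ is Hölder of order $\beta\in(0,1]$, the critical moment is

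$$q^*=\max\Big\{\frac{2p+8\beta}{p+10\beta},\ \frac{1+\sqrt{21}}5\Big\}. \tag{1.2}$$

Above $q^*$ the estimate is consistent on every design. Below $q^*$ its loss can diverge along a subsequence, on a uniformly distributed design. For Lipschitz functions, $q^*$ is $1.1165\ldots$ when $p\le3$, $8/7$ when $p=4$, and $7/5$ when $p=10$.

We also find the rates. Put

$$\tau=2-2/q,\qquad s=2\beta/p,\qquad a=s/(1+s).$$

When $s\le1$, the exact worst-case exponent of $n$ is $-a\tau$ for $L(h^*)$, and for $\tilde L(h^*)$ it is

$$\rho=\max\Big\{-a\tau,\ \ \frac{1-s-(1+2s)\tau}{1-s+s\tau},\ \ 1-5\tau+\tau^2\Big\}. \tag{1.3}$$

The failure comes from design points that are not among the nearest neighbors of any other point, the *antihubs* of Radovanović, Nanopoulos and Ivanović (2010). An error at such a point enters no deleted fit, but it enters the reported fit with weight $W_h(1)$. Increasing $h$ exposes these errors, so cross-validation may keep $h$ small enough to hide them. On the other hand, there can be only $O(n/h)$ antihubs. Balancing these two effects leads to (1.3).

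Throughout, $C$ and $c$ are positive constants independent of $n$ and $h$, and "w.h.p." means with probability tending to one. We write $X\prec Y$, or $Y\succ X$, if for each $\delta>0$ the inequality $X\le n^\delta Y$ holds w.h.p., simultaneously for all $h$ under consideration. Inequalities between vectors or matrices are entrywise.

Write $\tilde M(h)=W_h(1)I+M^-(h)$, so that $0\le M^-(h)\le M(h)$. Let

$$b(h)=(M(h)-I)\mathbf f,\qquad B(h)=n^{-1}\|b(h)\|^2,\qquad S=n^{-1}\|\varepsilon\|^2,$$

$$v_j(h)=\sum_iM_{ij}(h)^2,\qquad V(h)=n^{-1}\sum_jv_j(h)\varepsilon_j^2.$$

Define $\tilde b,\tilde B$ in the same way from $\tilde M$, and $V^-$ from $M^-$. Note that $h^*$ minimizes $\Delta(h)=n^{-1}\|\mathbf y-M(h)\mathbf y\|^2-S$. The upper bounds will follow from four statements, in which "the Hölder case" means that $f$ is Hölder of order $\beta$ and $s\le1$.

**(S.1)** The remainder
$$R=|\Delta-B-V|+|L-B-V|+|\tilde L-\tilde B-V^--W_h(1)^2S|$$
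satisfies
$$R(h)\prec n^{-\tau/2}\{V(h)+\Omega(h)+n^{-\tau}\}^{1/2}.$$
For arbitrary nonrandom vectors $\mathbf f$ we may take $\Omega(h)=n^{-1}\|\mathbf f\|^2$. In the Hölder case we may take $\Omega(h)=(h/n)^s$.

**(S.2)** $S=O_P(n^{1-\tau})$, and w.h.p. $c/h\le V(h)\le CS/h$ for all $h$. In particular, $S\ge c$ w.h.p.

**(S.3)** $S\le S_0(h)+Ch^2V(h)$, where $S_0(h)\prec n^{1-\tau}h^{\tau-2}$.

**(S.4)** $\tilde B(h)\le2B(h)+C/h^2$, and $B(h_n)\to0$ whenever $h_n/n\to0$. In the Hölder case, $B(h)\le C(h/n)^s$.

The main point of (S.1) is that the remainder is controlled by the realized value of $V(h)$, whose expectation may be infinite.

No regularity of the design is assumed. Our two conditions are as follows.

**(A.1)** $W_h(l)=w_h(l)/\sum_jw_h(j)$, where $w_h(l)\in[0,1]$ is nonincreasing in $l$, nondecreasing in $h$, and zero for $l>h$. There is a $\kappa\in(0,1]$ such that $w_h(l)\ge\kappa$ for $l\le\lceil\kappa h\rceil$.

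**(A.2)** For a given $q\in(1,2]$, $\ \sup_iE|\varepsilon_i|^q<\infty$ and $\liminf_iE|\varepsilon_i|>0$.

Condition (A.1) is narrower than Li's general conditions on the weights, but it covers all his examples. These are the uniform, triangular and quadratic weights, and weights proportional to a positive continuous nonincreasing function on $[0,1]$ evaluated at $l/h$. His moment condition implies (A.2) with $q=2$.

## 2. Consistency results.

Condition (A.1) gives

$$1/h\le W_h(1)\le C/h,\qquad W_h(l)\ge\kappa/h\quad\text{for } l\le\lceil\kappa h\rceil, \tag{2.1}$$

$$M(h)\le CM(g)\quad\text{for }h\le g\le2h. \tag{2.2}$$

We shall use (2.2) on the $O(\log n)$ sets $H_n\cap[2^l,2^{l+1})$, which we call *blocks*.

Let $\mathcal N_i(k)=\{i(2),\dots,i(k+1)\}$ and $r_i(k)=\|x_i-x_{i(k+1)}\|$. Let $D(k)$ be the set of indices that belong to none of the $\mathcal N_i(k)$. The next two lemmas are proved in the Appendix.

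**LEMMA 2.1.** *There is a $\lambda$, depending only on $p$, such that for every $k\in H_n$:*

(a) *each index belongs to at most $\lambda k$ of the sets $\mathcal N_i(k)$;*

(b) $\#D(k)\le\lambda n/k$;

(c) $\sum_ir_i(k)^p\le\lambda k$.

**LEMMA 2.2.** *For martingale differences $d_i$ with values in $R^n$, $n\ge2$, and for $1<t\le2$,*
$$E\Big\|\sum_id_i\Big\|_\infty^t\le C\log n\sum_iE\|d_i\|_\infty^t.$$

Part (a) of Lemma 2.1 is Li's Lemma 2.2. Both (a) and (b) use the cones of Stone (1977), and (c) is a standard packing bound. Lemma 2.2 is a known consequence of uniform smoothness, by the method of Pisier (1975).

By (2.1) and Lemma 2.1(a), $M(h)$ has bounded row and column sums, and hence bounded operator norm. Moreover,

$$v_j(h)\le C/h,\qquad\sum_jv_j(h)=n\sum_lW_h(l)^2\ge n/h. \tag{2.3}$$

Put $\nu=n^{1/q-1/2}$, so that $\nu^2=n^{1-\tau}$. If at most $n$ nonrandom vectors $u(h)$ satisfy $|u(h)|\le U$, then Lemma 2.2 and Hölder's inequality give

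$$E\max_h|\langle u(h),\varepsilon\rangle|^q\le C\log n\sum_iU_i^q\le C\log n\,(\nu\|U\|)^q. \tag{2.4}$$

For quadratic forms we need the following bound.

**LEMMA 2.3.** *Let $A(h)$ be nonrandom matrices with zero diagonal such that $0\le A(h)\le G(h)$, where $G=M+M'M$. Then*
$$|\varepsilon'A(h)\varepsilon|\prec\nu\{(nV(h))^{1/2}+\nu\}.$$

**PROOF.** The matrices $G(h)$ have bounded operator norm and satisfy (2.2). The $j$th column of $G$ is $I+M'$ times the $j$th column of $M$, so

$$\sum_iG_{ij}(h)^2\le Cv_j(h). \tag{2.5}$$

Fix a block $J$ and a power of two $T\in[1,n^3]$. Put $\Lambda=\log^2n$ and

$$Z_j(h)=\min\{v_j(h)\varepsilon_j^2/T,\,1\},\qquad J_T=\Big\{h\in J:\sum_jEZ_j(h)\le\Lambda\Big\}.$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, for $h\in J\setminus J_T$ we have

$$P\{nV(h)\le T\}\le P\Big\{\sum_jZ_j(h)\le1\Big\}\le e\prod_jEe^{-Z_j(h)}\le e^{1-\Lambda/2}.$$

Thus w.h.p., for all $J$, $T$ and $h\in J$, the inequality $nV(h)\le T$ implies $h\in J_T$.

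Suppose that the nonrandom set $J_T$ is not empty. Let $g$ be its largest element and put $\pi_j=EZ_j(g)$, so that $\sum_j\pi_j\le\Lambda$. For $h\in J_T$ define

$$\xi_j(h)=\varepsilon_j1\{v_j(h)\varepsilon_j^2\le T\},\qquad m_j(h)=E\xi_j(h),\qquad\phi_{ij}(h)=A_{ij}(h)\{\xi_j(h)-m_j(h)\}.$$

If $nV(h)\le T$, then $\xi_j(h)=\varepsilon_j$ for every $j$, and

$$\varepsilon'A(h)\varepsilon=\langle A(h)m(h),\varepsilon\rangle+\sum_{i\ne j}\varepsilon_i\phi_{ij}(h). \tag{2.6}$$

We bound the maximum over $J_T$ of each term on the right.

Since $E\varepsilon_j=0$ and $v_j(h)\le Cv_j(g)$, Hölder's inequality gives
$$|m_j(h)|\le CP\{v_j(h)\varepsilon_j^2>T\}^{\tau/2}\le C\pi_j^{\tau/2}.$$
Hence $|A(h)m(h)|\le U=CG(g)(\pi_j^{\tau/2})_{j\le n}$, and
$$\|U\|^2\le C\sum_j\pi_j^\tau\le Cn^{1-\tau}\Lambda^\tau.$$
By (2.4), the maximum absolute value of the first term in (2.6) has $L^q$ norm at most $C(\log n)^C\nu^2$.

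For the second term, fix $j$ and a value of $\varepsilon_j$. Let $h'$ be the largest $h\in J_T$ with $v_j(h)\varepsilon_j^2\le T$. By (2.2) and (2.5),

$$\sum_i\max_{h\in J_T}A_{ij}(h)^2\xi_j(h)^2\le C\varepsilon_j^2\sum_iG_{ij}(h')^2\le Cv_j(h')\varepsilon_j^2\le CTZ_j(g).$$

If there is no such $h'$, the left side is zero. Taking expectations and centering, we obtain
$$\sum_{i,j}E\max_{h\in J_T}\phi_{ij}(h)^2\le C\Lambda T.$$

Regard $\phi_{ij}$ as a vector indexed by $J_T$. It is a centered function of $\varepsilon_j$ alone. Put $\Phi_i=\sum_{j<i}\phi_{ij}$. Lemma 2.2 with $t=2$ gives $\sum_iE\|\Phi_i\|_\infty^2\le C\Lambda T\log n$. The vectors $\varepsilon_i\Phi_i$ are martingale differences, and $\varepsilon_i$ is independent of $\Phi_i$. The same lemma with $t=q$ therefore gives

$$E\Big\|\sum_i\varepsilon_i\Phi_i\Big\|_\infty^q\le C\log n\sum_i\big(E\|\Phi_i\|_\infty^2\big)^{q/2}\le C\log n\;\nu^q(\Lambda T\log n)^{q/2}.$$

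The terms with $j>i$ are handled by reversing the order of the indices.

The maximum absolute value of the right side of (2.6) thus has $L^q$ norm at most $C(\log n)^C\nu(T^{1/2}+\nu)$. By Markov's inequality it is $\prec\nu(T^{1/2}+\nu)$, simultaneously for the $O(\log^2n)$ pairs $(J,T)$.

Finally, $E\|\varepsilon\|^q\le\sum_iE|\varepsilon_i|^q\le Cn$, so w.h.p. $nV(h)\le C\|\varepsilon\|^2\le n^2$ for all $h$. For each $h$, take the smallest $T\ge\max\{nV(h),1\}$. Since $T\le2nV(h)+1$ and $\nu\ge1$, the lemma follows. □

**PROOF OF (S.1).** We have
$$nL=\|b+M\varepsilon\|^2,\qquad n\tilde L=\|\tilde b+W_h(1)\varepsilon+M^-\varepsilon\|^2,$$
$$n\Delta=nL-2\langle b,\varepsilon\rangle-2\varepsilon'M\varepsilon.$$
On expanding, the terms that make up $nR$ are multiples of four quadratic forms and three linear forms in $\varepsilon$. The matrices of the quadratic forms are $M$, $W_h(1)M^-$, and the off-diagonal parts of $M'M$ and $(M^-)'M^-$. Lemma 2.3 applies to each.

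The linear forms have coefficients $b$, $M'b$ and $\tilde M'\tilde b$. On a block with largest element $g$, both $|b(h)|$ and $|\tilde b(h)|$ are at most $U=C(I+M(g))|\mathbf f|$. In the Hölder case we may instead take $U_i=Cr_i(g)^\beta$, for which Lemma 2.1(c) and Jensen's inequality give

$$n^{-1}\sum_ir_i(g)^{2\beta}\le C(g/n)^s. \tag{2.7}$$

In either case $\|U\|^2\le Cn\Omega(h)$ on the block. All three coefficient vectors are dominated by $C(I+M(g)')U$. By (2.4) and a union bound over the blocks, the absolute values of the linear forms are $\prec\nu(n\Omega(h))^{1/2}$. Dividing by $n$ gives (S.1). □

**PROOF OF (S.2).** The bound on $S$ follows from $E\|\varepsilon\|^q\le Cn$, and the upper bound on $V$ from (2.3).

By (A.2) and Hölder's inequality, there is a $\sigma>0$ such that $P\{|\varepsilon_j|>\sigma\}\ge\sigma$ for all but finitely many $j$. Now
$$hV(h)\ge\sigma^2n^{-1}\sum_jhv_j(h)1\{|\varepsilon_j|>\sigma\}.$$
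By (2.3), the coefficients $hv_j(h)$ are bounded and have average at least one. Hoeffding's inequality gives $P\{hV(h)<\sigma^3/2\}\le e^{-cn}$ for large $n$, uniformly in $h$. Sum over $h$. □

**PROOF OF (S.3).** Let $S_0(h)=n^{-1}\sum_{j\in D(\lceil\kappa h\rceil)}\varepsilon_j^2$. Every $j$ outside $D(\lceil\kappa h\rceil)$ has $v_j(h)\ge\kappa^2/h^2$ by (2.1). This proves the inequality for $S$.

Lemma 2.1(b) gives $E(nS_0(h))^{q/2}\le Cn/h$. Since $S_0$ is nonincreasing, Markov's inequality at the first element of each block yields $nS_0(h)\prec(n/h)^{2/q}=(n/h)^{2-\tau}$. □

**PROOF OF (S.4).** Each row of $\tilde M-M$ has absolute sum $2W_h(1)$, which gives the first assertion. For every $\delta>0$ there is a $C_\delta$ such that $|f(x)-f(x')|^2\le\delta+C_\delta\|x-x'\|^p$. Lemma 2.1(c) then gives $B(h)\le\delta+C_\delta\lambda h/n$, and hence the second assertion. The third follows from (2.7). □

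We now combine the four statements. By (S.1), for each $\delta>0$, w.h.p. for all $h$,

$$R(h)\le\tfrac12V(h)+e_\delta(h),\qquad\text{where } e_\delta(h)=n^\delta\{n^{-\tau}+n^{-\tau/2}\Omega(h)^{1/2}\}. \tag{2.8}$$

Since $\Delta(h^*)\le\Delta(h_1)$ for any $h_1\in H_n$, random or not, it follows that

$$B(h^*)+\tfrac12V(h^*)\le B(h_1)+\tfrac32V(h_1)+e_\delta(h_1)+e_\delta(h^*). \tag{2.9}$$

*Continuous $f$.* Here $\Omega\le C$. Take $h_1=\lfloor n/\log n\rfloor$ and $\delta<\tau/2$. By (S.2) and (S.4), the right side of (2.9) tends to zero in probability. Thus $B(h^*)$, $V(h^*)$ and $L(h^*)$ tend to zero, and $h^*\to\infty$ by (S.2). Returning to (S.1), and using $h^{-2}\le CV(h)$ in (S.4), we find that for each $\delta>0$, w.h.p.,

$$\frac S{h^{*2}}-n^{\delta-\tau/2}\ \le\ \tilde L(h^*)\ \le\ C\Big\{B(h^*)+V(h^*)+\frac S{h^{*2}}\Big\}+n^{\delta-\tau/2}. \tag{2.10}$$

If $q=2$, then $S=O_P(1)$, so $\tilde L(h^*)\to0$.

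This argument, including (2.10), is unchanged if the search is limited to $h\ge n^\gamma$ with $\gamma<1$. For $\gamma=1/4$, (S.3) gives $S/h^{*2}\le S_0(h^*)/h^{*2}+CV(h^*)$, and the first term is $\prec n^{-3\tau/4}$. In that case $\tilde L(h^*)\to0$ for every $q>1$.

*The Hölder case.* Take $\Omega(h)=(h/n)^s$ and $h_1=\lceil n(S/n)^{1-a}\rceil$, which lies in $H_n$ w.h.p. by (S.2). Since $s(1-a)=a$, each of $B(h_1)$, $V(h_1)$ and $\Omega(h_1)$ is at most $C(S/n)^a$ w.h.p. Hence (2.9) gives

$$B(h^*)+V(h^*)\prec(S/n)^a+n^{-\tau}+n^{-\tau/2}(h^*/n)^{s/2}. \tag{2.11}$$

As $a\le1/2$, the right side is $\prec n^{-a\tau}$. By (2.8) and (2.10),

$$L(h^*)\prec n^{-a\tau},\qquad\tilde L(h^*)\prec n^{-a\tau}+S/h^{*2}. \tag{2.12}$$

To bound the last term, we first note that

$$1/h^*\prec(S/n)^a+n^{-\tau}. \tag{2.13}$$

If $h^*\ge n^a$, this follows from $S\ge c$. Otherwise the last term of (2.11) is at most $n^{-\tau}+n^{-a}$, and (2.13) follows from $V(h^*)\ge c/h^*$ and $S\ge c$.

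Define

$$\theta(z)=a\{\tau+(2-\tau)z\},\qquad\chi(z)=1-\tau-(4-\tau)z.$$

The function $\theta$ has slope less than one, and its fixed point is $z_1=s\tau/(1-s+s\tau)$. Put $z_0=\min\{z_1,\tau\}$. The last two entries of (1.3) are $\chi(z_1)$ and $\chi(\tau)$, so $\rho=\max\{-a\tau,\chi(z_0)\}$.

By (S.3), either $S\le2Ch^{*2}V(h^*)$ or $S\le2S_0(h^*)$. Under the first alternative, $S/h^{*2}\prec n^{-a\tau}$. For the second, fix $\delta>0$ and write $h^*=n^z$. Outside an event of probability tending to zero, this alternative implies
$$S\le n^{1-\tau-(2-\tau)z+\delta},$$
and then (2.13) gives $z\ge\min\{\theta(z),\tau\}-2\delta$. Consequently $z\ge z_0-C\delta$, and
$$S/h^{*2}\le n^{\chi(z)+\delta}\le n^{\chi(z_0)+C\delta}.$$
Together with (2.12), this shows that $\tilde L(h^*)\prec n^\rho$. We have proved the following two theorems.

**THEOREM 1.** *Assume (A.1) and (A.2), and let $f$ be continuous. On every design, $L(h^*)\to0$ in probability. Also $\tilde L(h^*)\to0$ in probability if $q=2$, or if cross-validation is limited to $h\ge n^{1/4}$.*

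**THEOREM 2.** *Assume (A.1) and (A.2), and let $f$ be Hölder of order $\beta\le\min\{1,p/2\}$. On every design and for every $\delta>0$,*
$$L(h^*)=O_P(n^{-a\tau+\delta}),\qquad\tilde L(h^*)=O_P(n^{\rho+\delta}).$$

## 3. Inconsistency results.

We show that neither exponent can be lowered. Two examples are needed, and they share a design. Fix $z\in(0,1/4)$ and $\alpha\in[q,2]$.

**THE DESIGN.** The points are placed in stages. Suppose that $n_{t-1}$ *old* points have been placed, with $n_0=0$. Choose a power of two $m\ge2$ such that $N=m^p\ge\exp(n_{t-1})$, and let $k=\lceil N^{z/(1-z)}\rceil$. Divide the unit cube into $N$ cells of side $1/m$.

In each cell put $k+1$ *core* points within distance $0.01/m$ of the center, and one *satellite* at a distance between $0.09/m$ and $0.1/m$ from the center. Keep all points distinct. The stage ends at $n_t=n_{t-1}+N(k+2)$.

Number the new points in $k+2$ rounds, each visiting every cell once. Within a round use digit-reversed order: for each $l\le\log_2m$, each successive group of $2^{lp}$ cells visits every dyadic cube of side $2^{-l}$ once. A fixed dyadic cube $Q$ then contains $n\operatorname{vol}(Q)+O(1)$ of the first $n$ points, for all $n$. The infinite sequence is therefore uniformly distributed.

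From now on $n=n_t$ and $t\to\infty$. Thus $k\sim n^z$, $N\sim n^{1-z}$, and there are at most $\log n$ old points.

If $x_i$ is new, $\mathcal N_i(k)$ contains only old points and core points of its own cell. Call a new satellite *hidden* if it belongs to $D(k)$. Only old points can prevent this, so for large $t$ at least $N-k\log n\ge N/2$ satellites are hidden.

Let the $\eta_i$ be independent and symmetric, each law being fixed at the stage at which $x_i$ is placed. At hidden satellites let
$$P\{|\eta_i|>x\}=x^{-\alpha}(1+\log x)^{-2},\qquad x\ge1,$$
and at all other new points let $\eta_i=\pm1$. These variables satisfy (A.2) with exponent $\alpha$.

The largest $|\eta_j|$ at a hidden satellite is $\succ N^{1/\alpha}$. Hidden satellites have $v_j(k)=0$, and the sum of $\eta_j^2$ over the old points is $\prec1$. Hence, when $S$ and $V$ are computed from $\eta$,

$$S\succ n^{2(1-z)/\alpha-1},\qquad V(k)\prec n^{-z}. \tag{3.1}$$

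Put $K=k\exp(\sqrt{\log n})$, so that $K\prec k$, and consider $h\ge K$. A ball of radius $r=(\kappa/8)(h/n)^{1/p}$ meets at most $(4rm)^p$ cells. For large $t$ it therefore contains at most $(4r)^pn+\log n\le\kappa h$ design points.

Choose $l$ with $r/(2\sqrt p)<2^{-l}\le r/\sqrt p$, and call the closed dyadic cubes of side $2^{-l}$ the *$h$-cubes*. Then $1\le l\le C\log n$, and $m2^{-l}$ exceeds every fixed power of $\log n$, uniformly in $h\ge K$. Each $h$-cube is a union of cells and contains at least $ch$ new points. By (2.1),

$$M_{ij}(h)\ge M^-_{ij}(h)\ge\kappa/h\quad\text{if $i\ne j$ and $x_i,x_j$ lie in the same $h$-cube.} \tag{3.2}$$

In particular,

$$V(h)\ge V^-(h)\ge cS/h,\qquad h\ge K. \tag{3.3}$$

**EXAMPLE 1** (a rough function and symmetric errors). Let $s\le1$, $\alpha=q$ and $\varepsilon=\eta$. For every $l\ge1$, remove from $[0,1]$ the open intervals of radius $g_l=2^{-l}/(8l^2)$ about the multiples of $2^{-l}$. The remaining closed set $F$ has measure at least $1-\sum_l1/(4l^2)>1/2$. Put
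$$f(x)=\operatorname{dist}(x^{(1)},F)^\beta,$$
where $x^{(1)}$ is the first coordinate of $x$. This function is nonnegative and Hölder of order $\beta$.

Let $h\ge K$. Along one face of each $h$-cube there is a slab of thickness $g_l/2$ on which $f\ge(g_l/2)^\beta$. Since $mg_l\to\infty$, this slab contains at least $ch/l^2$ new points. By (3.2), every coordinate of $M(h)\mathbf f$ and of $\tilde M(h)\mathbf f$ is at least $cg_l^\beta/l^2$.

On the other hand, at least half of the cells meet $F\times[0,1]^{p-1}$, and on those cells $f\le m^{-\beta}=o(g_l^\beta/l^2)$. Therefore $\min\{B(h),\tilde B(h)\}\succ(h/n)^s$. With (3.1) and (3.3) this gives, for $h\ge K$,

$$\min\{B,\tilde B\}+V^-\ \succ\ (h/n)^s+S/h\ \ge\ (S/n)^a\ \succ\ n^{-\theta(z)}.$$

The middle step compares the sum with the geometric mean having weights $1-a$ and $a$.

If $\theta(z)<\tau$, then (S.1) and (S.2) show that $R(h)$ is smaller than $(h/n)^s+S/h$ by a power of $n$. In that case

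$$\min\{\Delta(h),L(h),\tilde L(h)\}\succ n^{-\theta(z)},\qquad h\ge K. \tag{3.4}$$

We use this with two choices of $z$.

*First choice.* Take $z$ so small that $\theta(z)<\tau$ and $2z<a\tau$; recall that $a\tau\le\tau/2$. For $h<K$, (2.8) and (S.2) give $L(h)\succ n^{-z}$. Also, w.h.p., $V+\Omega+n^{-\tau}\le CS$ and $S\ge c$, so that $R(h)\prec n^{-\tau/2}S$. Hence $\tilde L(h)\ge S/K^2-R(h)\succ n^{-2z}$ for $h<K$. Together with (3.4),

$$\min_{h\in H_n}\min\{L(h),\tilde L(h)\}\succ n^{-\theta(z)}. \tag{3.5}$$

Here $\theta(z)\to a\tau$ as $z\downarrow0$.

*Second choice.* Suppose that $z_1<\tau$ and $\chi(z_1)>-a\tau$. Then $z_1<1/4$, because $\chi(1/4)=-3\tau/4$. Also $\tau<1-s$, since otherwise the formula for $\chi(z_1)$ in (1.3) would give $\chi(z_1)\le-2s\tau$. The inequality $\tau<1-s$ is equivalent to $z_1<a$. We may therefore take $z$ arbitrarily close to $z_1$ with
$$z_1<z<\min\{\tau,a,1/4\},\qquad\chi(z)>-\tau/2.$$

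Now $\theta(z)<z<\tau$ and $s(1-z)>z$. By (S.1), (S.4) and (3.1),
$$\Delta(k)\prec(k/n)^s+V(k)+n^{-\tau}\prec n^{-z}.$$
Comparison with (3.4) shows that $h^*<K$ w.h.p. By (2.10) and (3.1),

$$\tilde L(h^*)\succ n^{\chi(z)}. \tag{3.6}$$

**EXAMPLE 2** ($f=0$ and skewed errors). Here the errors themselves imitate a rough signal. Hiding a shift of the mean in a rare large value is a familiar device; see Bahadur and Savage (1956) and Devroye, Lerasle, Lugosi and Oliveira (2016).

Suppose that $\tau<z<1/4$, and take $\alpha\in(q,2]$. At each stage put $\pi=(n\log n)^{-1}$ and $d=\pi^{\tau/2}$. Call a cell odd or even according to the parity of its position along the first axis. At new points of even cells let $\varepsilon_i=\eta_i$. At new points of odd cells let

$$\varepsilon_i=\eta_i+d(1-I_i/\pi),$$

where the $I_i$ are Bernoulli($\pi$) variables, independent of each other and of $\eta$. The added term is centered, and its $q$th absolute moment is at most $d^q+d^q\pi^{1-q}\le2$. Jensen's inequality gives $E|\varepsilon_i|\ge E|\eta_i|\ge1$. Thus (A.2) holds.

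Since $\sum_t1/\log n_t<\infty$, almost surely only finitely many $I_i$ equal one. Condition on such a sequence $(I_i)$. Then $\mathbf y=\mathbf u+\eta$, with $\mathbf u$ nonrandom and bounded. For large $t$,
$$\mathbf u=d\,\mathbf 1_{\rm odd}+\mathbf u_{\rm old},\qquad\|\mathbf u_{\rm old}\|^2\le C\log n,$$
where $\mathbf 1_{\rm odd}$ indicates the new points of odd cells.

For the moment, compute $B$, $V$, $\Delta$ and $R$ with mean vector $\mathbf u$ and errors $\eta$. This does not change $h^*$. Apply (2.8) with $\alpha$ in place of $q$ and with $\Omega=n^{-1}\|\mathbf u\|^2\le Cd^2$. Because $2-2/\alpha>\tau$, we get w.h.p.
$$R(h)\le\tfrac12V(h)+o(d^2)\quad\text{for all }h.$$

The vector $(M(k)-I)\mathbf 1_{\rm odd}$ vanishes at every new $x_i$ for which $\mathcal N_i(k)$ contains no old point. By Lemma 2.1(a), it has at most $Ck\log n$ nonzero coordinates. Hence $B(k)\le Cn^{-1}k\log n=o(d^2)$. Since $z>\tau$, (3.1) gives $V(k)=o_P(d^2)$. Therefore $\Delta(k)=o_P(d^2)$.

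For $h\ge K$, half the cells of each $h$-cube are odd. By (3.2), $M(h)\mathbf 1_{\rm odd}$ is at least $c$ at each new point of an even cell. It follows that $B(h)\ge cd^2$, and so w.h.p. $\Delta(h)\ge cd^2$ for all $h\ge K$. Thus $h^*<K$ w.h.p., conditionally and hence unconditionally.

Return now to the true errors. W.h.p. $|\varepsilon_j-\eta_j|\le1$ at all hidden satellites, so the bound for $S$ in (3.1) still holds. By (2.10),

$$\tilde L(h^*)\succ n^{2(1-z)/\alpha-1-2z}, \tag{3.7}$$

provided that this exponent exceeds $-\tau/2$. The exponent tends to $\chi(z)$ as $\alpha\downarrow q$.

The two examples give the converse of Theorem 2.

**THEOREM 3.** *Fix $p$, $q\in(1,2]$, $\delta>0$, and any weights satisfying (A.1). In each case below there are a uniformly distributed design sequence, a function $f$, and errors satisfying (A.2), none depending on $n$, such that the stated inequality holds with probability tending to one along a subsequence.*

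(i) *For any $\beta\le\min\{1,p/2\}$, with $f$ Hölder of order $\beta$:*
$$\min_{h\in H_n}\min\{L(h),\tilde L(h)\}\ge n^{-a\tau-\delta}.$$

(ii) *For any $\beta\le\min\{1,p/2\}$, with $f$ Hölder of order $\beta$:*
$$\tilde L(h^*)\ge n^{\rho-\delta}.$$

(iii) *For $q<(1+\sqrt{21})/5$, with $f=0$:*
$$\tilde L(h^*)\ge n^{1-5\tau+\tau^2-\delta}.$$

**PROOF.** Part (i) follows from (3.5), and it gives (ii) when $\rho=-a\tau$. Otherwise $\rho=\chi(z_0)>-a\tau\ge-\tau/2$, and so $z_0<1/4$. If $z_1<\tau$, use (3.6) with $z$ close to $z_1$. If $z_1\ge\tau$, use (3.7) with $z$ close to $\tau$ and $\alpha$ close to $q$. In (iii) we have $\chi(\tau)>0$ and hence $\tau<1/4$, so (3.7) applies in the same way. □

**COROLLARY.** *Assume (A.1), let $0<\beta\le1$, and define $q^*$ by (1.2). If $q>q^*$, then $\tilde L(h^*)\to0$ in probability for every design, every $f$ that is Hölder of order $\beta$, and all errors satisfying (A.2). If $1<q<q^*$, there are such an $f$, such errors, and a uniformly distributed design for which $\tilde L(h^*)\to\infty$ in probability along a subsequence.*

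**PROOF.** Let $s\le1$. By (1.3), $\rho$ is negative or positive according as $\tau$ is above or below
$$\max\Big\{\frac{1-s}{1+2s},\ \frac{5-\sqrt{21}}2\Big\}.$$
Under $q=2/(2-\tau)$ this number corresponds to $q^*$, so Theorems 2 and 3(ii) apply.

If $s>1$, then $p=1$, $\beta>1/2$ and $q^*=(1+\sqrt{21})/5$. Use Theorem 2 with order $1/2$, and Theorem 3(iii). □

**REMARK 1.** Since $q^*\to2$ as $\beta\to0$, no moment below the second suffices for all continuous functions. In all the examples $L(h^*)\to0$, by Theorem 1. Thus, without a variance, Li's question has a negative answer: returning $y_i$ to its own fit can turn a consistent estimate into one with unbounded loss.

**REMARK 2.** The exponent $1/4$ in Theorem 1 is the smallest that works for all $q>1$. Suppose the search is limited to $h\ge n^\gamma$ with $0\le\gamma<1/4$. Take $z\in(\gamma,1/4)$, and then $q$ so close to one that $\tau<z$ and $\chi(z)>0$. In Example 2 the value $k$ remains admissible, and w.h.p. it is preferred to every $h\ge K$. Hence (3.7) still holds, and the loss diverges along the subsequence when $\alpha$ is close to $q$.

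**REMARK 3.** Our designs satisfy Li's lower regularity condition (C.1). His upper condition (C.2), read literally for all Borel sets, excludes every design, because finite sets have measure zero. Our designs satisfy it in the limit for each set whose boundary has measure zero.

**REMARK 4.** The case $q=q^*$ is not settled here. The examples use clustering at fine scales and error laws that vary from point to point. We make no claim of failure for an i.i.d. design or for identically distributed errors.

## APPENDIX

**PROOF OF LEMMA 2.1.** Partition $R^p\setminus\{0\}$ into finitely many cones, say $\lambda_0$, such that any two vectors in one cone make an angle less than $\pi/3$. If $u$ and $v$ lie in one cone and $\|v\|\le\|u\|$, then
$$\|u-v\|^2<\|u\|^2+\|v\|^2-\|u\|\|v\|\le\|u\|^2.$$

Fix $j$ and a cone. Let $\mathcal I$ be any nonempty set of indices $i$ such that $j\in\mathcal N_i(k)$ and $x_i-x_j$ lies in this cone. Choose $i_0\in\mathcal I$ with $x_{i_0}$ farthest from $x_j$. Every other point indexed by $\mathcal I$ is strictly closer to $x_{i_0}$ than $x_j$ is. Hence
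$$(\mathcal I\setminus\{i_0\})\cup\{j\}\subset\mathcal N_{i_0}(k).$$
It follows that $\#\mathcal I\le k$, which proves (a).

If $\mathcal I\subset D(k)$, the same inclusion forces $\#\mathcal I=1$. Thus each $j$ belongs to $\mathcal N_i(k)$ for at most $\lambda_0$ indices $i\in D(k)$. Counting these pairs $(i,j)$ gives $k\,\#D(k)\le\lambda_0n$, which proves (b).

For (c), consider the open balls with centers $x_i$ and radii $r_i(k)/2$. Suppose $k+1$ of them have a common point, and let $x_i$ be the center of the largest. The other $k$ centers are then at distance less than $r_i(k)$ from $x_i$, contrary to the definition of $r_i(k)$. So no point is covered more than $k$ times. All the balls lie in a bounded set depending only on $p$, and (c) follows by comparing volumes. □

**PROOF OF LEMMA 2.2.** Put $r=2+\log n$, so that $\|x\|_\infty\le\|x\|_r\le e\|x\|_\infty$ on $R^n$. For $r\ge2$,
$$\|x+y\|_r^2+\|x-y\|_r^2\le2\|x\|_r^2+2(r-1)\|y\|_r^2;$$
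see Ball, Carlen and Lieb (1994). Since $u\mapsto u^{t/2}$ is concave and subadditive,
$$\tfrac12\big(\|x+y\|_r^t+\|x-y\|_r^t\big)\le\|x\|_r^t+r\|y\|_r^t.$$
Let $d$ be a centered random vector and $d'$ an independent copy. By Jensen's inequality and the symmetry of $d-d'$,
$$E\|x+d\|_r^t\le E\|x+d-d'\|_r^t\le\|x\|_r^t+4rE\|d\|_r^t.$$
Apply this to each $d_i$ conditionally on the past, with $x=\sum_{j<i}d_j$, and sum over $i$. □

## REFERENCES

ANDREWS, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics* **47** 359–377.

AZADKIA, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.

BAHADUR, R. R. and SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

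BALL, K., CARLEN, E. A. and LIEB, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **115** 463–482.

BEN-HAMOU, A. and GUYADER, A. (2023). On deviation probabilities in non-parametric regression with heavy-tailed noise. arXiv:2301.10498.

DEVROYE, L., LERASLE, M., LUGOSI, G. and OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

GYÖRFI, L., KOHLER, M., KRZYŻAK, A. and WALK, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

GYÖRFI, L., PESTOV, V. G., WALK, H. and WEISS, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

HAN, Q. and WELLNER, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* **47** 2286–2319.

KUCHIBHOTLA, A. K. and PATRA, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* **50** 277–302.

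LI, K.-C. (1984). Consistency for cross-validated nearest neighbor estimates in nonparametric regression. *Ann. Statist.* **12** 230–240.

LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15** 958–975.

PISIER, G. (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.* **20** 326–350.

RADOVANOVIĆ, M., NANOPOULOS, A. and IVANOVIĆ, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* **11** 2487–2531.

STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–645.
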